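# The primal power affine scaling method at power one half: convergent for every fixed step size below one, but doubly exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saigal's primal power affine scaling method is defined by a power $r>1/2$. We determine how far its convergence theory can be extended downwards in $r$, and at what cost. For $r<1/2$ there are starting points from which no step size rule succeeds. For $r=1/2$ we show, without a non-degeneracy assumption, that every constant step size $0<\alpha<1$ solves every linear program having an interior solution, a non-constant objective and a finite optimum. The primal sequence converges to the relative interior of the optimal face, and the dual sequence to the lexicographic max-min point of the optimal dual face. Our main result is that this convergence can take doubly exponentially many iterations. For each large $N$ we construct a non-degenerate program with $4N+6$ variables, coefficients of $O(N)$ bits and a well centered starting point. For every constant $\alpha\in[2^{-N},1-2^{-N}]$, its optimality gap exceeds 1 for $(1+\alpha)^{2^N}$ iterations. We also prove an upper bound, doubly exponential in a polynomial of the input length, for step sizes that are not too close to 0 or 1.

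**Keywords:** Linear programming, affine scaling methods, degeneracy, Klee–Minty cube, lower bounds, Fisher–Rao flow.

## 1. Introduction

We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{1}$$

and its dual

$$\text{maximize } b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0,\tag{2}$$

where $A$ is $m\times n$. Three assumptions are in force throughout.

**ASSUMPTION 1.** A feasible point $x^0>0$ is given, and (1) has a finite optimal value $c^*$.

**ASSUMPTION 2.** The objective takes more than one value on the feasible region.

**ASSUMPTION 3.** The rows of $A$ are linearly independent.

Dikin's affine scaling method [7] rescales the variables by the current iterate. Its long step version then moves a fraction $\alpha$ of the way to the boundary. Tsuchiya and Muramatsu [21] proved convergence on degenerate problems for $\alpha\le2/3$. For larger steps the dual sequence may diverge (Hall and Vanderbei [8]). Near $\alpha=1$ the primal limit may fail to be optimal (Mascarenhas [10], Terlaky and Tsuchiya [17]).

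Saigal [15] rescales by the $r$th power of the iterate, with $r>1/2$. He proves convergence for every $\alpha<1$ under non-degeneracy. For degenerate problems and $r>1$, he proves it for constant steps with $\alpha/(1-\alpha)^{2r}<2/(2r-1)$, and for certain variable steps with limit below $2/(2r+1)$. Barbara [3] treats $1/2<r<1$ with $\alpha<2/3$. Zorkal'tsev [22] justifies a family of weightings under non-degeneracy. As we recall, he has also obtained the bound $2/(2r+1)$ without that assumption for a range of powers above $1/2$. Tseng, Bomze and Schachinger [18] use power scalings for nonlinear objectives.

Saigal sets aside the powers $r\le1/2$, remarking that convergence may fail there. His merit function argument does not reach $r=1/2$, since the function $\sum_j v_j^{2-2r}$ becomes linear and no longer defines a center.

At $r=1/2$ the method is the long step Euler discretization of the Fisher–Rao flow. This flow follows the entropic central path, and its optimality gap at time $t$ is at most a relative entropy divided by $t$ (Alvarez, Bolte and Brahic [2]; Müller, Çaycı and Montúfar [12]). Cominetti and San Martín [5] describe the limit of the associated exponential penalty path by successive max-min problems. For positive costs and feasible starts, the flow is, after a column scaling, the Physarum dynamics. Straszak and Vishnoi [16] analyze its discretization with short steps that depend on the data and the accuracy. Their iteration bound is singly exponential in the input length.

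We prove the following for $r=1/2$.

1. If the step sizes satisfy $\sup_k\alpha_k<1$ and $\sum_k\alpha_k=\infty$, the primal and dual sequences converge to a strictly complementary optimal pair. No non-degeneracy is needed (theorem 7). This fails for every $r<1/2$ (proposition 1).
2. For rational input of length $L$, including $x^0$, and $\alpha_k\in[2^{-L},1-2^{-L}]$, the gap is at most $\varepsilon\le1$ after $2^{2^{\mathrm{poly}(L)}}(1+\log(1/\varepsilon))$ iterations (theorem 8).
3. The double exponential is necessary. For each large $N$ there is a non-degenerate program with $4N+6$ variables and $O(N)$-bit coefficients on which every constant $\alpha\in[2^{-N},1-2^{-N}]$ needs more than $\lambda^{2^N}$ iterations to reduce the gap to 1 (theorem 16). Here
$$\lambda=\frac{-\log(1-\alpha)}{\log(1+\alpha)}\ge1+\alpha.\tag{3}$$
For $\alpha=2/3$ this exceeds $2^{2^N}$ iterations.

Earlier lower bounds for interior point methods produce a trajectory with exponentially many turns. See Megiddo and Shub [11], Deza, Nematollahi and Terlaky [6], and Allamigeon et al. [1]. In our example the number of iterations is exponential in the number of turns. The construction starts from the cube of Klee and Minty [9] and from Murty's observation [13] that a parametric objective can visit exponentially many vertices. The new ingredient is a slight crease in the facets. Each passage across the creases multiplies the logarithms of the small variables by $\lambda$. We know of no published doubly exponential lower bound for an affine scaling method.

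Section 2 states the method and its basic properties. Section 3 proves convergence and the upper bound. Section 4, which is independent of section 3, contains the example. Section 5 has concluding remarks.

As in [15], $\phi(v)=\max_jv_j$, $e$ is the vector of ones, $v_S$ is the subvector indexed by $S$, and $X_k$ is the diagonal matrix of $x^k$. We write $W$ for the null space of $A$, and $D=c+W^\perp$ for the set of all vectors $c-A^Ty$. Logarithms are natural.

## 2. The method at and below the power one half

Given $r>0$, $x^0$ and step sizes $0<\alpha_k<1$, iteration $k=0,1,\dots$ is as follows.

**Step 1.** Dual estimate: $y^k=(AX_k^{2r}A^T)^{-1}AX_k^{2r}c$ and $s^k=c-A^Ty^k$.

**Step 2.** Step length: $t_k=\alpha_k/\phi(X_k^{2r-1}s^k)$.

**Step 3.** Update: $x^{k+1}=x^k-t_kX_k^{2r}s^k$.

By assumption 2, $s^k\ne0$. If $s^k\le0$, then $-X_k^{2r}s^k$ would be a feasible ray of decreasing cost, contrary to assumption 1. Thus $t_k>0$, and the objective decreases by $t_k\|X_k^rs^k\|_2^2$. We omit the early termination in [15] for the case where $s^k$ has a single non-zero component. That case does not arise in our examples.

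We first confirm Saigal's remark for $r<1/2$.

**PROPOSITION 1**

Let $0<r<1/2$ and $\beta=1-2r$. Consider minimizing $x_1+x_2$ subject to $x_3=1$, $x\ge0$. If $(x_1^0)^\beta<\beta(x_2^0)^\beta$, then $x_2^k$ stays bounded away from zero for every choice of step sizes.

*Proof*

Here $s^k=(1,1,0)$. Since $1-\theta\le(1-\theta)^\beta\le1-\beta\theta$ on $[0,1]$, we have for $j=1,2$

$$(x_j^k)^\beta-t_k\le(x_j^{k+1})^\beta\le(x_j^k)^\beta-\beta t_k .$$

Hence $\sum_kt_k\le(x_1^0)^\beta/\beta$, and $(x_2^k)^\beta\ge(x_2^0)^\beta-(x_1^0)^\beta/\beta>0$. □

From now on $r=1/2$, unless stated otherwise. The iteration is then characterized by

$$s^k\in D,\qquad X_ks^k\in W,\qquad x_j^{k+1}=x_j^k(1-t_ks_j^k),\qquad t_k\phi(s^k)=\alpha_k.\tag{4}$$

In sections 2 and 3 we suppose $\alpha_k\le\bar\alpha<1$. A *constant* is a number depending only on $A,b,c,x^0$ and $\bar\alpha$. We use three standard facts.

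* **(F1)** Each $s^k$ is a convex combination of the basic solutions of $A^Ty+s=c$. Hence $\|s^k\|_\infty\le M$ for a constant $M$ (see [4], and theorem 4 of [15]).
* **(F2)** A non-zero vector of minimal support in a subspace is called *elementary*. There are finitely many of these up to scaling. Every vector $d$ of the subspace is a sum of elementary vectors $g$ such that $g_jd_j>0$ whenever $g_j\ne0$ [14].
* **(F3)** Every point $v$ of a standard form polyhedron with at most $n$ variables satisfies $v\ge\bar v/(n+1)$ for some vertex $\bar v$. This follows from Carathéodory's theorem.

For $\delta=0$ the next lemma is the known estimate of Tseng and Luo [19]; see also theorem 2 of [15]. We need a version that tolerates an error in the cost.

**LEMMA 2**

Let $V$ be a subspace and $\bar s$ a vector. Choose $\rho>0$ so that $\bar s^Tg\ge\rho\|g\|_1$ for all elementary $g\in V$ with $\bar s^Tg>0$. Suppose that $v>0$, that $d=\mathrm{diag}(v)h\in V$, and that $|(h-\bar s)^Tg|\le\delta\|g\|_1$ for all $g\in V$, where $\delta\ge0$. Then

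$$\rho\|d\|_1\le\bar s^Td+(\rho+\|\bar s\|_\infty)\,\delta\,e^Tv .$$

*Proof*

Decompose $d$ by (F2). Let $d'$ be the sum of the terms with $\bar s^Tg>0$, and put $d''=d-d'$. Then $\bar s^Td'\ge\rho\|d'\|_1$ and $\bar s^Td''\le0$. Also $d''_jh_j\ge0$ and $|d_j''|\le v_j|h_j|$. By the Cauchy–Schwarz inequality,

$$\frac{\|d''\|_1^2}{e^Tv}\le\sum_j\frac{(d_j'')^2}{v_j}\le h^Td''\le\delta\|d''\|_1 .$$

So $\|d''\|_1\le\delta e^Tv$. Substitute this in $\rho\|d\|_1\le\bar s^Td-\bar s^Td''+\rho\|d''\|_1$. □

**COROLLARY 3**

The length $\sum_k\|x^{k+1}-x^k\|_1$ is bounded by a constant, so $\{x^k\}$ converges. There is a constant $\bar t$ with $\alpha_k/M\le t_k\le\bar t$ for all $k$.

*Proof*

Lemma 2 with $V=W$, $\bar s=c$, $h=s^k$ and $\delta=0$ gives $\rho\|x^{k+1}-x^k\|_1\le c^T(x^k-x^{k+1})$. Summing bounds the length. The lower bound on $t_k$ follows from (F1). For the upper bound, fix a feasible $\hat x$ with $c^T\hat x>c^Tx^0$. Then

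$$t_kc^T(\hat x-x^0)\le t_k(s^k)^T(\hat x-x^k)\le e^T\hat x+\|x^{k+1}-x^k\|_1.\qquad\square$$

## 3. Optimality without non-degeneracy

We show that the dual sequence is piecewise constant, up to a summable error. As in the local analyses of Tsuchiya [20] and Saigal [15], we normalize the variables that vanish at a vertex. At $r=1/2$ the normalized variables follow an iteration of the same form as (4), so the normalization can be repeated.

### 3.1. THE STRUCTURE OF THE DUAL SEQUENCE

An *interval* is a finite or infinite set of consecutive iteration numbers.

**LEMMA 4**

Let $\{v^k\}$ lie in a standard form polyhedron with at most $n$ variables. Let $\beta>0$ be a lower bound on the positive components of its vertices. Suppose $\sum_{k\in I}\|v^{k+1}-v^k\|_1\le\Lambda$ on an interval $I$. Then $I$ splits into at most $1+(2n+2)\Lambda/\beta$ intervals, on each of which there is a vertex $\bar v$ with $v_j^k\ge\beta/(2n+2)$ for all $j\in\operatorname{supp}\bar v$.

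*Proof*

At the first index $k$ of a piece, choose $\bar v$ by (F3). Begin the next piece at the first $l\in I$ after $k$ with $\|v^l-v^k\|_1>\beta/(2n+2)$. □

Call $(S,\bar s)$ a *frame* if $\bar s\in D$ and there is a vertex $\bar x$ of (1) such that $\bar x_S=0$ and $\bar s$ vanishes on $\operatorname{supp}\bar x$. The *error* of the frame on an interval $I$ is

$$\sum_{k\in I}t_k\sum_{j\notin S}|s_j^k-\bar s_j| .$$

**LEMMA 5**

Let the frame $(S,\bar s)$, with $S\neq\emptyset$, have error at most $E$ on $I$. Then $I$ splits into at most $C(1+E)$ intervals, each having a frame $(S',\bar s')$ with $S'\subsetneq S$ and error at most $C(1+E)$. Here $C$ depends only on the frame and on constants. The new frames belong to a finite set determined by $(S,\bar s)$ and $A$.

*Proof*

Let $W_S$ be the projection of $W$ on the coordinates $S$. Since $x_S^k=(x^k-\bar x)_S\in W_S$, the vectors $v^k=x_S^k/e^Tx_S^k$ lie in the polytope

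$$\mathcal V=\{v\in W_S:\ v\ge0,\ e^Tv=1\}.$$

Put $\nu_k=(v^k)^Ts_S^k$ and $t_k'=t_k/(1-t_k\nu_k)$. From (4),

$$v^{k+1}=v^k-t_k'\,\mathrm{diag}(v^k)(s_S^k-\nu_ke),\qquad \frac{t_k}{1+\bar tM}\le t'_k\le\frac{t_k}{1-\bar\alpha}.\tag{5}$$

There is a constant $\kappa$ such that every $g\in W_S$ extends to a vector of $W$ with maximum norm at most $\kappa\|g\|_1$. This extension is orthogonal to $s^k-\bar s$. Hence

$$|(s^k-\bar s)_S^Tg|\le\delta_k\|g\|_1\quad(g\in W_S),\qquad\text{where }\ \delta_k=\kappa\sum_{j\notin S}|s_j^k-\bar s_j| .\tag{6}$$

Apply lemma 2 with $V=W_S\cap e^\perp$ and $h=s_S^k-\nu_ke$. It gives

$$\rho\|v^{k+1}-v^k\|_1\le\bar s_S^T(v^k-v^{k+1})+(\rho+\|\bar s\|_\infty)t_k'\delta_k .$$

Summing over $I$ bounds the length of $\{v^k\}$ on $I$ by $C(1+E)$. Here and below $C$ may be enlarged.

Split $I$ by lemma 4. Consider one piece, with vertex $\bar v$ of $\mathcal V$, and let $J=\operatorname{supp}\bar v$. By (5), the sum of $t_k|s_j^k-\nu_k|$ over the piece is at most $C(1+E)$ for each $j\in J$. Let $\bar\nu=\bar s_S^T\bar v$. Taking $g=\bar v$ in (6) gives

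$$|\nu_k-\bar\nu|\le\sum_{j\in J}|s_j^k-\nu_k|+\delta_k .$$

So the sum of $t_k|s_j^k-\bar\nu|$ over the piece is also at most $C(1+E)$ for $j\in J$.

Because $\bar v$ is a vertex, the only vectors of $W_S$ supported in $J$ are its multiples. The projection of $W_S^\perp$ on the coordinates $J$ is therefore the hyperplane orthogonal to $\bar v_J$. This hyperplane contains $\bar\nu e-\bar s_J$. Let $z\in W_S^\perp$ be the vector of least norm with $z_J=\bar\nu e-\bar s_J$. Extended by zeros outside $S$, it lies in $W^\perp$. The frame $(S\setminus J,\bar s+z)$ has the required properties. □

**THEOREM 6**

There is a constant $C$ such that the iterations split into at most $C$ intervals with the following property. For each interval $I$ there is an $\bar s\in D$, vanishing on the support of a vertex of (1), such that

$$\sum_{k\in I}t_k\|s^k-\bar s\|_1\le C.\tag{7}$$

The non-zero components of $\bar s$ have absolute values in $[1/C,C]$. If $A,b,c,x^0$ are rational with total encoding length $L$, and $\bar\alpha\le1-2^{-L}$, then $C$, $M$ and $\bar t$ may be taken at most $2^{\mathrm{poly}(L)}$.

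*Proof*

Apply lemma 4 to $\{x^k\}$, using corollary 3. On a piece with vertex $\bar x$, let $S$ be the complement of $\operatorname{supp}\bar x$. Let $\bar s$ be the reduced cost vector of a basis containing that support. Since $t_k|s_j^k|=|x_j^{k+1}-x_j^k|/x_j^k$, the error of this frame is bounded by a constant. Now apply lemma 5 repeatedly. After at most $n$ rounds every frame has $S=\emptyset$. Only finitely many frames can arise, so all the bounds are constants.

For rational data, the vertices, the basic solutions, the normalized elementary vectors and a point $\hat x$ have encoding length polynomial in $L$, by Cramer's rule. So do the linear extension maps behind $\kappa$ and the linear maps $\bar s\mapsto\bar s+z$. Every $\bar s$ comes from a basic solution by at most $n$ of the latter maps, so it too has polynomial length. Thus $M,\bar t,\kappa,1/\beta,1/\rho$ and $\|\bar s\|_\infty$ are at most $2^{\mathrm{poly}(L)}$ in every round. Each round multiplies $1+E$ by at most $2^{\mathrm{poly}(L)}$. The errors, and hence the number of pieces, remain at most $2^{\mathrm{poly}(L)}$. □

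We record two consequences of (7). Let $k\le l$ lie in $I$, and put $T=t_k+\dots+t_{l-1}$. Since $\log(1-z)\le-z$,

$$\log(x_j^l/x_j^k)\le-\bar s_jT+C.\tag{8}$$

The function $\log(1-z)$ has Lipschitz constant $1/(1-\bar\alpha)$ on $z\le\bar\alpha$, and $\log(1+z)\ge z/(1+z)$ for $z\ge0$. Therefore

$$\log(x_j^l/x_j^k)\ge\frac{|\bar s_j|\,T}{1+\bar t|\bar s_j|}-\frac{C}{1-\bar\alpha}\qquad\text{if }\bar s_j\le0.\tag{9}$$

### 3.2. CONVERGENCE TO OPTIMALITY

The *lexicographic max-min point* of the optimal dual face is the one whose slack components, sorted increasingly, form the lexicographically largest vector. It takes the place of the power center of [15].

**THEOREM 7**

Let $r=1/2$, $\sup_k\alpha_k<1$ and $\sum_k\alpha_k=\infty$. Then $(x^k,y^k,s^k)$ converges to a strictly complementary optimal solution $(x^*,y^*,s^*)$ of (1) and (2). The pair $(y^*,s^*)$ is the lexicographic max-min point of the optimal dual face.

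*Proof*

One interval of theorem 6 is infinite. Let $s^*$ be its vector. By corollary 3, $\sum_kt_k=\infty$ and $x^k$ has a limit $x^*$. By (9), $s^*\ge0$, and $x_j^*>0$ whenever $s_j^*=0$. By (8), $x_j^*=0$ whenever $s_j^*>0$. So $x^*$ and $s^*$ are optimal and strictly complementary.

By the mean value theorem, iteration $k$ changes $\log(x_i/x_j)$ by $-t_k(s_i^k-s_j^k)/\theta$, for some $\theta\in[1-\bar\alpha,1+\bar tM]$. By (7), the ratio $x_i^k/x_j^k$ tends to zero if $s_i^*>s_j^*$. It tends to a finite positive limit if $s_i^*=s_j^*$.

Given $d\ne0$, let $J$ be the set of indices in $\operatorname{supp}d$ at which $s^*$ is smallest, and fix $i\in J$. There are then weights $w_j>0$ such that

$$\frac1{x_i^k}\sum_jd_jx_j^kh_j^k\ \longrightarrow\ \sum_{j\in J}w_jd_jh_j\tag{10}$$

along any subsequence on which $h^k\to h$.

By (7), $s^*$ is a cluster point of the bounded sequence $\{s^k\}$. Suppose $s'$ is another, and put $d=s'-s^*\in W^\perp$. Then $d^TX_ks^k=0$ for all $k$. Apply (10) along the two subsequences and subtract. This gives $\sum_{j\in J}w_jd_j^2=0$, which is impossible. Hence $s^k\to s^*$, and $y^k$ converges by assumption 3.

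Finally, let $s'\ne s^*$ be dual optimal, and put $d=s'-s^*$. Then $d^Tx^k=d^Tx^*=0$. By (10) with $h^k=e$, some $j\in J$ has $d_j<0$. Thus $s'$ agrees with $s^*$ wherever $s^*$ is less than $s_j^*$, and it has at least one more component below $s_j^*$. Its sorted vector is therefore lexicographically smaller. □

The condition $\sum_k\alpha_k=\infty$ is necessary, since $x^k\ge x^0\prod_{i<k}(1-\alpha_i)$.

### 3.3. AN UPPER BOUND ON THE NUMBER OF ITERATIONS

**THEOREM 8**

Let $r=1/2$. Let $A,b,c,x^0$ be rational with total encoding length $L$, and let $2^{-L}\le\alpha_k\le1-2^{-L}$. For $0<\varepsilon\le1$, we have $c^Tx^k-c^*\le\varepsilon$ whenever $k\ge2^{2^{\mathrm{poly}(L)}}(1+\log(1/\varepsilon))$.

*Proof*

Let $C'$ denote a sufficiently large number of size $2^{\mathrm{poly}(L)}$. Both $\|x^k\|_\infty$ and $1/t_k$ have a bound of this size. Let an interval of theorem 6 begin at $k$ and contain an index $l$ with gap greater than $\varepsilon$.

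Suppose some $\bar s_j<0$. Since $x_j^k\ge2^{-Lk}x_j^0$, inequality (9) gives $l-k\le C'(1+k)$.

Otherwise $\bar s\ge0$. It is complementary to a vertex, so it is dual optimal and the gap equals $\bar s^Tx^l$. Then (8) gives $l-k\le C'(1+\log(1/\varepsilon))$.

Until the gap reaches $\varepsilon$, each interval thus multiplies $1+k+\log(1/\varepsilon)$ by at most $C'+2$. There are at most $C$ intervals. □

## 4. A doubly exponential example

### 4.1. THE LINEAR PROGRAM

Let $a$ be a sufficiently large absolute integer, and let $N$ be sufficiently large in terms of $a$. Put

$$\zeta=2^{-aN},\quad\eta=\zeta^2,\quad K=\eta^{-4},\quad G=2^N,\quad\omega=2^{-10N},\quad\theta_j=-1+2j\omega .$$

Let $g=(1,2,\dots,2^N)$. The program has free variables $u=(u_0,\dots,u_N)$, $w$ and $z$. It is

$$\text{minimize}\quad-u_N-Gw+\frac z{4\eta}\tag{11}$$

subject to non-negativity of the following quantities, where $\sigma,\tau\in\{+1,-1\}$ and $1\le j\le N$:

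$$\begin{aligned}
x_{0\sigma}&=1-\sigma u_0, & x_{j\sigma\tau}&=4^j+u_{j-1}-\sigma u_j-\tau\eta(u_0-\theta_j),\\
x_1&=K^3+K(w+g^Tu), & x_2&=K^3-Kw,\\
x_3&=1+z, & x_4&=1-z .
\end{aligned}\tag{12}$$

Each free variable is an affine function of at most two of the $4N+6$ quantities (12). Eliminating the free variables gives a program of the form (1) with $O(N)$-bit coefficients, which we call $\mathcal P_N$. The starting point $x^0$ is given by $u=0$, $w=z=0$. The step size is any constant $\alpha\in[2^{-N},1-2^{-N}]$. We put

$$\gamma_+=-\log(1-\alpha),\qquad\gamma_-=\log(1+\alpha),\qquad\lambda=\gamma_+/\gamma_- .$$

Inequality (3) follows from $(1+\alpha)\gamma_-\le\alpha+\alpha^2/2\le\gamma_+$.

We call $x_{0\sigma}$ and $x_{j\sigma\tau}$ the *cube variables*. For $\eta=0$ they describe a Klee–Minty cube. The term in $\eta$ creases both facets of level $j$ along $u_0=\theta_j$. The pair $x_1,x_2$ drives the iterate very close to a vertex of the cube, and then ceases to matter. The pair $x_3,x_4$ keeps the steps short away from the creases. The coordinate $u_0$ will cross the creases about $2^N$ times.

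We write $f=O^*(h)$ when $|f|\le2^{\kappa N}h$ for an absolute $\kappa$. The exponent $\kappa$ does not depend on $a$, $\alpha$ or the iteration. For vectors the notation applies to each component. Only finitely many such estimates occur. We can therefore choose $a$ so that every $O^*(\zeta)$ term below is at most $2^{-N}$. Note that $1/\alpha$, $1/(1-\alpha)$, $\lambda$, $G$ and $1/\omega$ are all $O^*(1)$.

At a feasible point, let $\sigma_j$ be the sign of $u_j$ for $j\ge1$, taking $\sigma_j=1$ if $u_j=0$. Put $\chi=\sigma_1\cdots\sigma_N$. The two variables $x_{j,\sigma_j,\pm}$ form the *near pair* of level $j$, and the other two form the *far pair*.

**LEMMA 9**

The program $\mathcal P_N$ is bounded and primal non-degenerate. Every feasible $x$ satisfies $x\le3x^0$. Every far variable is at least 1, and at least one third of its initial value.

*Proof*

The constraints imply $|u_j|\le4^j+u_{j-1}$, so $|u_{j-1}|\le4^j/3$ by induction. Hence $x_{j\sigma\tau}\le2(4^j+u_{j-1})\le\frac83 4^j$, and far variables are at least $\frac234^j-2\eta$. The initial values are $4^j\pm\eta\theta_j$. Also

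$$x_1+x_2=2K^3+O^*(K),\tag{13}$$

and $x_{0+}+x_{0-}=x_3+x_4=2$. The stated bounds follow.

Two variables of level $j$ can vanish together only if $u_0=\theta_j$. A variable $x_{0\sigma}$ can vanish only if $u_0=\pm1$. So at most $N+1$ cube variables vanish at any point, and at most two others. The feasible region has dimension $N+3$, which proves non-degeneracy. □

For a vector $v$ indexed by the cube variables, and for $1\le j\le N$, define

$$S_j(v)=\sum_{\sigma,\tau}v_{j\sigma\tau},\qquad P_j(v)=\sum_{\sigma,\tau}\sigma v_{j\sigma\tau},\qquad R_j(v)=\sum_{\sigma,\tau}\tau v_{j\sigma\tau}.$$

With $S_{N+1}=0$, define also

$$P_0(v)=v_{0+}-v_{0-}+\eta\sum_{j=1}^NR_j(v),\qquad\Gamma_j(v)=S_{j+1}(v)-P_j(v)\quad(0\le j\le N).$$

Thus $\Gamma$ is the transpose of the linear part of the map from $u$ to the cube variables.

### 4.2. THE DUAL ESTIMATES

We drop the index $k$ when considering a single iteration. Put $p=-Ks_1$. Let $q^2$ be the sum of $x_is_i^2$ over the cube variables, with $q\ge0$. Let $e_N$ be the unit vector of the coordinate $u_N$. The condition $s\in D$ reads

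$$\Gamma(s)=pg-e_N,\qquad Ks_2=G-p,\qquad s_3-s_4=\frac1{4\eta}.\tag{14}$$

The condition $Xs\in W$ gives a vector $d=(d_0,\dots,d_N)$ with

$$\begin{aligned}
x_{0\sigma}s_{0\sigma}&=-\sigma d_0, & x_{j\sigma\tau}s_{j\sigma\tau}&=d_{j-1}-\sigma d_j-\tau\eta d_0,\\
x_1s_1+x_2s_2&=Kg^Td, & x_3s_3+x_4s_4&=0 .
\end{aligned}\tag{15}$$

An iteration is of *type $j$*, for $1\le j\le N$, if $|u_0-\theta_j|<\omega$. This holds for at most one $j$. All other iterations are of *type 0*. An iteration is *quiet* if $q\le\eta$ and $|p|\le\eta$.

**LEMMA 10**

At every iteration the following hold.

1. $p,q=O^*(1)$, and $p=Gx_2/(x_1+x_2)+O^*(1/K)$.
2. $s_1,s_2=O^*(1/K)$, $s_4<0$, and $1/(8\eta)\le s_3<1/(4\eta)$.
3. $P_0(s)=\chi+O^*(q+|p|)$.
4. The cube components of $s$ are $O^*(1)$, except for the near pair of level $j$ in an iteration of type $j\ge1$. In that case $s_{0\pm}=O^*(q)$ and
$$s_{j,\sigma_j,\tau}=\frac{\tau\chi+O^*(q+|p|+\eta)}{2\eta}.$$

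*Proof*

The cube variables are $O^*(1)$, so $x_is_i=O^*(q)$ for each of them. By (15), $d=O^*(q)$. Also $q^2=\Gamma(s)^Td=pg^Td-d_N$, whence $q=O^*(1+|p|)$. From (14) and (15),

$$p=\frac{Gx_2-K^2g^Td}{x_1+x_2}=\frac{Gx_2}{x_1+x_2}+O^*\!\Big(\frac{1+|p|}K\Big).$$

This proves part 1, and with it the bounds on $s_1,s_2$.

Next, $s_3=x_4/(8\eta)$ and $s_4=-x_3/(8\eta)$. So $x_4$ increases from 1 and stays below 2, which completes part 2.

The components of $s$ on far pairs are at most $q$ in absolute value, by lemma 9. Hence $S_j(s)=\sigma_jP_j(s)+O(q)$. By (14), $P_N(s)=1-2^Np$, and $P_j(s)=S_{j+1}(s)-2^jp$ for $j<N$. Downward induction gives $S_j(s)=\sigma_j\cdots\sigma_N+O^*(q+|p|)$, and part 3 follows.

For part 4, consider a level $j$ with $|u_0-\theta_j|\ge\omega$. Let $x'\ge x''$ be its near pair, with dual estimates $s',s''$. Then $x'\ge2\eta\omega$ and $|x's'-x''s''|=2\eta|d_0|$. So $s'=(x''/x')s''+O^*(1)$. Since $s'+s''=O^*(1)$ and $x''/x'>0$, both estimates are $O^*(1)$.

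In type 0 this covers every level, and part 3 gives $s_{0+}-s_{0-}=O^*(1)$. One of $x_{0\pm}$ is at least 1, so its dual estimate is $O(q)$. Both $s_{0\pm}$ are therefore $O^*(1)$.

In type $j$ both $x_{0\pm}$ are at least $\omega$, so $s_{0\pm}=O^*(q)$. Part 3 now gives $\eta R_j(s)=\chi+O^*(q+|p|+\eta)$. Finally, $s_{j,\sigma_j,\tau}=\frac12(S_j(s)+\tau R_j(s))+O(q)$. □

Define the *depth* of a cube variable by $\ell_i^k=\log(x_i^0/x_i^k)$. Put $\Delta=\ell^{k+1}-\ell^k$.

**COROLLARY 11**

1. Always $t_k\le8\eta$, $1/t_k=O^*(1/\eta)$ and $\Delta=O^*(1)$. The components of $\Delta$ are $O^*(\eta)$, except for the near pair of level $j$ in an iteration of type $j\ge1$.
2. In type 0, $\Gamma(\Delta)=t_k(pg-e_N+O^*(\eta))$.
3. In a quiet iteration of type $j\ge1$,
$$\Delta_{j,\sigma_j,\chi}=\gamma_++O^*(\eta),\qquad\Delta_{j,\sigma_j,-\chi}=-\gamma_-+O^*(\eta).$$
4. In every quiet iteration, $\chi P_0(\Delta)\ge\alpha\eta$.

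*Proof*

We have $\Delta_i=-\log(1-t_ks_i)$, and $-\log(1-z)$ has Lipschitz constant at most $2^N$ on $z\le\alpha$. Lemma 10 gives $\phi(s)\ge1/(8\eta)$ and $s=O^*(1/\eta)$. Part 1 follows.

In type 0, $\phi(s)=s_3$, so $t_k\ge4\alpha\eta$. Also $\Delta_i=t_k(s_i+O^*(\eta))$. This gives part 2, and part 4 for type 0.

In a quiet iteration of type $j$, $\phi(s)=(1+O^*(\eta))/(2\eta)$. Hence $t_ks_{j,\sigma_j,\tau}=\tau\chi\alpha+O^*(\eta)$, which gives part 3. Moreover $\Delta_{0\pm}=O^*(\eta^2)$, so

$$\chi P_0(\Delta)=\eta(\gamma_++\gamma_-)+O^*(\eta^2).$$

Since $\gamma_++\gamma_-\ge2\alpha$, part 4 follows. □

### 4.3. DEPTHS AND THE PARAMETRIC PATH

For $0\le\xi\le2^{N+1}$ define

$$\pi_N(\xi)=\xi-2^N,\qquad\pi_j(\xi)=|\pi_{j+1}(\xi)|-2^j\quad(0\le j<N).$$

By downward induction, $|\pi_j(\xi)|$ is the distance from $\xi$ to the nearest odd multiple of $2^j$. In particular, for integers $i$,

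$$\pi_0(\xi)=(-1)^i(1-|\xi-2i|)\qquad\text{when }|\xi-2i|\le2.\tag{16}$$

Let $U=\ell_{0+}-\ell_{0-}=\log\frac{1+u_0}{1-u_0}$.

**LEMMA 12**

For $j\ge1$, $P_j(\ell)$ has the sign of $u_j$, and $\big|S_j(\ell)-|P_j(\ell)|\big|\le5$. Suppose that $\mu\ge0$, $0\le\xi\le2^{N+1}$ and $\|\Gamma(\ell)-\mu(g-\xi e_N)\|_\infty\le E$. Then

$$|P_j(\ell)-\mu\pi_j(\xi)|\le(N+1)E+5N\qquad(0\le j\le N).$$

Moreover, $\ell_{j\sigma\tau}=O^*(\mu+E+1)$ and $U=P_0(\ell)+O^*(\eta(\mu+E+1))$.

*Proof*

Since $x^0_{j\sigma\tau}$ does not depend on $\sigma$, we have $P_j(\ell)=\sum_\tau\log(x_{j,-,\tau}/x_{j,+,\tau})$. This has the sign of $u_j$. The difference $S_j(\ell)-|P_j(\ell)|$ is twice the sum of the two far depths. By lemma 9, its absolute value is at most $4\log3<5$.

Now use $P_N=-\Gamma_N$ and $P_j=S_{j+1}-\Gamma_j$, with downward induction on $j$. This gives the bound on $P_j(\ell)$. Every depth is at least $-\log3$, so the resulting bound on $S_j(\ell)$ bounds each $\ell_{j\sigma\tau}$. The estimate for $U$ follows from the definition of $P_0$. □

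We say that $x^k$ is in *state* $(\mu,\xi,\varepsilon)$ if $\mu\ge K/2$, $0\le\xi\le2^{N+1}$ and

$$\|\Gamma(\ell^k)-\mu(g-\xi e_N)\|_\infty\le\varepsilon\mu .$$

Here $\xi$ is the position along the parametric path and $\mu$ is the scale of the depths. For a state with $\varepsilon\le2^{1-N}$, lemma 12 has three consequences.

* **(S1)** $|P_j(\ell)-\mu\pi_j(\xi)|\le\mu/20$ for $0\le j\le N$, and all $\ell_{j\sigma\tau}$ are $O^*(\mu)$.
* **(S2)** If $|P_0(\ell)|\ge\zeta\mu/2$, then $u_0$ is within $\omega$ of the sign of $P_0(\ell)$. In particular, the iteration is of type 0.
* **(S3)** If $|\xi-(2i+1)|\le1/8$, then $\sigma_jP_j(\ell)\ge3\mu/4$ for all $j\ge1$, and $\chi=(-1)^{i+1}$.

For (S2), $U$ has the sign of $P_0(\ell)$ and $|U|\ge\zeta\mu/4$. Thus $1-|u_0|\le2e^{-|U|}\le\omega$. This argument uses only $\mu\ge K/2$ and $\ell_{j\sigma\tau}=O^*(\mu)$.

For (S3), $|\pi_j(\xi)|\ge7/8$ for $j\ge1$, so $\sigma_j$ is the sign of $\pi_j(\xi)$. By the chain rule, the product of these signs is $\pi_0'(\xi)$. By (16) it equals $(-1)^{i+1}$.

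### 4.4. THE THREE PHASES

Put $T_k=t_0+\dots+t_{k-1}$, and let $k_0$ be the first index with $T_{k_0}\ge K/8$. The first phase brings the iterate from $x^0$ to the beginning of the parametric path.

**PROPOSITION 13**

The point $x^{k_0}$ is in a state $(\mu_0,\xi_0,O^*(\eta))$ with $\xi_0\le1/4$. For $k\ge k_0$ we have $p=O^*(1/K)$. The number of iterations $k\ge k_0$ that are not quiet is $O^*(\eta K)$.

*Proof*

Let $M_k=\sum_{i<k}t_ip_i$, where $p_i$ is the value of $p$ at iteration $i$. That iteration multiplies $x_1$ by $1+t_ip_i/K$, and $x_2$ by $1-t_i(G-p_i)/K$. Hence

$$x_1^k\le K^3e^{M_k/K},\qquad x_2^k\le K^3e^{(M_k-GT_k)/K}.\tag{17}$$

Adding these and using (13), we obtain

$$M_k\ge h(T_k)-O^*(1/K),\qquad\text{where }\ h(T)=K\log\frac2{1+e^{-GT/K}} .$$

The function $h$ is increasing and concave, with $h(0)=0$ and $h(K/8)\ge2K/3$. So $h(T)\ge2T$ on $[0,K/4]$. Thus $M_k\ge2T_k-O^*(1/K)$ for $k\le k_0$, and $M_{k_0}\ge0.6K$.

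We show that all iterations $k\le k_0$ are of type 0. This is clear for $k=0$. Suppose it holds before $k$. Corollary 11 gives

$$\Gamma(\ell^k)=M_kg-T_ke_N+O^*(\eta T_k).\tag{18}$$

Apply lemma 12 with $\mu=\max\{M_k,2T_k\}$, $\xi=T_k/\mu\le1/2$ and $E=O^*(\eta\mu+1/K)$. Since $\pi_0(\xi)\ge1/2$,

$$U\ge\mu/2-5N-O^*(\eta\mu+\eta)\ge-5N-1 .$$

Therefore $1+u_0\ge e^{-5N-1}\ge(2N+1)\omega$, and iteration $k$ is of type 0.

Equation (18) at $k_0$ now gives the first assertion, with $\mu_0=M_{k_0}$ and $\xi_0=T_{k_0}/\mu_0\le1/4$.

From $\log(1+z)\ge z-z^2$ for small $z$, we get $\log(x_1^{k_0}/K^3)\ge M_{k_0}/K-O^*(\eta/K)$. With (13) this shows $M_{k_0}\le K$. By (17), $x_2^{k_0}\le K^3e^{1-G/8}$, which is at most $K$ because $N$ is large.

The function $f=Gx_2/K-u_N$ differs from $-u_N-Gw$ by a constant. By (14) and (15), iteration $k$ decreases it by $t_k(q^2+x_1s_1^2+x_2s_2^2)$. It is $O^*(1)$ at $k_0$ and is always at least $-4^{N+1}$. So $x_2=O^*(K)$ for $k\ge k_0$, and lemma 10 gives $p=O^*(1/K)$.

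The sum of $t_kq^2$ over $k\ge k_0$ is likewise $O^*(1)$. Since $1/t_k=O^*(1/\eta)$, at most $O^*(\eta^{-3})=O^*(\eta K)$ of these iterations have $q>\eta$. □

Combining this with part 1 of corollary 11 gives the following.

* **(Q)** The iterations $k\ge k_0$ that are not quiet contribute $O^*(\eta K)$ in total to $\sum_k\|\Delta\|_\infty$.

The other two phases alternate. In the first of them, $\xi$ advances and $\mu$ stays fixed.

**PROPOSITION 14**

Let $0\le i<2^N$ and $k\ge k_0$. Let $x^k$ be in state $(\mu,\xi,\varepsilon)$, with $\varepsilon\le2^{-N}$ and $(-1)^iP_0(\ell^k)\ge2\zeta\mu$. Suppose $\xi\le1/4$ if $i=0$, and $|\xi-(2i-1)|\le1/8$ if $i\ge1$. Then some later iterate $x^{k'}$ is in a state $(\mu,\xi',\varepsilon+O^*(\eta))$ with

$$|\xi'-(2i+1)|\le1/8,\qquad\zeta\mu/2\le(-1)^iP_0(\ell^{k'})\le\zeta\mu .$$

*Proof*

For $l\ge k$ put $\xi_l=\xi+(T_l-T_k)/\mu$. Let $k'$ be the first $l$ at which $(-1)^iP_0(\ell^l)\le\zeta\mu$ or $\xi_l>2i+5/4$. It exists because the $t_l$ are bounded below.

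Suppose that $l\le k'$ and that iterations $k,\dots,l-1$ are of type 0. We have $T_l-T_k\le3\mu$ and $p=O^*(1/K)$. Part 2 of corollary 11 then shows that $x^l$ is in state $(\mu,\xi_l,\varepsilon+O^*(\eta))$. If $l<k'$, iteration $l$ is of type 0 by (S2). By induction, the state estimate holds up to and including $k'$.

If $\xi_{k'}>2i+5/4$, then $\xi_{k'-1}\in[2i+9/8,\,2i+5/4]$. By (16) and (S1), $(-1)^iP_0(\ell^{k'-1})<0$, contrary to the choice of $k'$. Hence the first stopping condition holds. One iteration changes $P_0(\ell)$ by $O^*(1)$, so $(-1)^iP_0(\ell^{k'})$ lies in $[\zeta\mu/2,\zeta\mu]$.

By (S1), $\xi'=\xi_{k'}$ is within $1/8$ of $2i-1$ or of $2i+1$. Suppose the former. Then $i\ge1$, and every $\xi_l$ with $k\le l\le k'$ is within $1/8$ of $2i-1$. By (S3), $\chi=(-1)^i$ throughout. Part 4 of corollary 11 and (Q) give

$$(-1)^iP_0(\ell^{k'})\ge2\zeta\mu-O^*(\eta K)>\zeta\mu,$$

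a contradiction. □

In the other phase $u_0$ crosses the creases. Now $\xi$ stays fixed and $\mu$ is multiplied by $\lambda$.

**PROPOSITION 15**

Let $k\ge k_0$, and let $x^k$ be in state $(\mu,\xi,\varepsilon)$ with $\varepsilon\le2^{-N}$. Suppose that $|\xi-(2i+1)|\le1/8$ and $\zeta\mu/2\le(-1)^iP_0(\ell^k)\le\zeta\mu$. Then some later iterate $x^{k'}$ is in state $(\lambda\mu,\xi,\varepsilon+O^*(\zeta))$, and $(-1)^{i+1}P_0(\ell^{k'})\ge2\zeta\lambda\mu$.

*Proof*

Fix the signs $\sigma_j$ at their values at $x^k$. By (S3), $\chi=(-1)^{i+1}$. Write $j{\downarrow}$ for the index $(j,\sigma_j,\chi)$ and $j{\uparrow}$ for $(j,\sigma_j,-\chi)$. Let $k'$ be the first $l>k$ at which $\chi P_0(\ell^l)\ge2\zeta\lambda\mu$ or some $\sigma_ju_j\le0$.

Before $k'$, each quiet iteration increases $\chi P_0(\ell)$ by at least $\alpha\eta$. With (Q), this shows that $k'$ exists and

$$k'-k=O^*(\zeta\mu/\eta).$$

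Let $n_j$ count the quiet iterations of type $j$ among $k,\dots,k'-1$. Corollary 11 and (Q) give

$$\ell_{j\downarrow}^{k'}=\ell_{j\downarrow}^k+n_j\gamma_++O^*(\zeta\mu),\qquad\ell_{j\uparrow}^{k'}=\ell_{j\uparrow}^k-n_j\gamma_-+O^*(\zeta\mu).\tag{19}$$

The other two depths of level $j$ change by $O^*(\zeta\mu)$. Since $\gamma_+>\gamma_-$, we get

$$\sigma_jP_j(\ell^{k'})\ge3\mu/4-O^*(\zeta\mu)>0 .$$

So no sign has changed, and the first stopping condition holds. In particular, $P_0(\ell)=O^*(\zeta\mu)$ at both $k$ and $k'$.

Depths are at least $-\log3$, so (19) and (S1) give $n_j\gamma_-=O^*(\mu)$. Hence all $\ell_{j\sigma\tau}^{k'}$ are $O^*(\mu)$, and the argument for (S2) applies at both ends. Thus $u_0$ is within $\omega$ of $-\chi$ at $k$, and within $\omega$ of $\chi$ at $k'$. By (12),

$$x_{j\uparrow}-x_{j\downarrow}=2\chi\eta(u_0-\theta_j).$$

It follows that $x_{j\downarrow}^k\ge2\eta\omega$ and $x_{j\uparrow}^{k'}\ge2\eta\omega$. The depths $\ell_{j\downarrow}^k$ and $\ell_{j\uparrow}^{k'}$ are therefore $O^*(1/\eta)$, and so $O^*(\zeta\mu)$. Eliminating $n_j$ from (19) now gives

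$$\ell_{j\downarrow}^{k'}=\lambda\,\ell_{j\uparrow}^k+O^*(\zeta\mu).$$

The indices $j{\uparrow}$ and $j{\downarrow}$ have equal coefficients in $S_j$, and also in $P_j$. The far depths are bounded. So for $j\ge1$, both $S_j(\ell)$ and $P_j(\ell)$ are multiplied by $\lambda$, up to $O^*(\zeta\mu)$. With the bound on $P_0(\ell)$, we obtain

$$\Gamma(\ell^{k'})=\lambda\Gamma(\ell^k)+O^*(\zeta\mu),$$

which is the asserted state. □

### 4.5. THE LOWER BOUND

**THEOREM 16**

For every sufficiently large $N$, the program $\mathcal P_N$ satisfies assumptions 1–3. It is bounded and primal non-degenerate, and it has $4N+6$ variables. Its coefficients and the components of $x^0$ have $O(N)$ bits, and every feasible $x$ satisfies $x\le3x^0$.

For $r=1/2$ and every constant step size $\alpha\in[2^{-N},1-2^{-N}]$,

$$c^Tx^k-c^*>1\qquad\text{for all }\ k\le\left(\frac{-\log(1-\alpha)}{\log(1+\alpha)}\right)^{2^N}.$$

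*Proof*

The statements about the program follow from its construction and lemma 9.

By proposition 13 and (S1), $P_0(\ell^{k_0})\ge\mu_0/2$. So $x^{k_0}$ satisfies the hypotheses of proposition 14 with $i=0$. Apply propositions 14 and 15 alternately for $i=0,1,\dots,2^N-2$. The conclusion of each supplies the hypotheses of the next. The errors $\varepsilon$ add, and their total is $2^NO^*(\zeta)=O^*(\zeta)\le2^{-N}$.

We reach an iterate $x^{k^*}$ in a state with $\mu=\lambda^{2^N-1}\mu_0$. There $\xi$ is within $1/8$ of an odd integer, and $P_0(\ell^{k^*})\le-2\zeta\mu$. By (S3) and lemma 12, $S_1(\ell^{k^*})\ge\mu/2$. Initially $S_1(\ell)=0$, and one iteration increases it by at most $4\gamma_+\le4N$. Hence

$$k^*\ge\frac{\lambda^{2^N-1}\mu_0}{8N}\ge\lambda^{2^N}.$$

By (S2), $u_0\le-1+\omega$ at $x^{k^*}$. Every feasible point has $u_N\le u_0+\sum_{j=1}^N4^j$, $w\le K^2$ and $z\ge-1$. On the other hand, the point

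$$u_0=1,\qquad u_j=4^j+u_{j-1}-2\eta,\qquad w=K^2,\qquad z=-1$$

is feasible. The gap at $x^{k^*}$ is thus at least $2-\omega-2N\eta>1$. The objective decreases at every iteration, so all earlier gaps are larger. □

The example also limits what can be proved inside Saigal's range $r>1/2$.

**COROLLARY 17**

Let $N$ and $\alpha$ be as in theorem 16. There is a $\delta=\delta(N,\alpha)>0$ such that the same lower bound holds on $\mathcal P_N$ for every $r\in[1/2,1/2+\delta)$. Hence, for fixed $0<\alpha<1$, any iteration bound valid uniformly for $1/2<r\le1$ is at least doubly exponential in the number of variables on these programs.

*Proof*

One iteration is a continuous function of $r$ and of the interior point. So $x^{k^*}$ is continuous in $r$, and its gap still exceeds 1 for $r$ near $1/2$. The objective is monotone for every $r$. □

## 5. Concluding remarks

The power $r=1/2$ is the exact lower end of the convergence theory of [15]. Below it, no step size rule works from all interior points. At it, every constant step size below one works, with or without degeneracy, but the worst case number of iterations is doubly exponential.

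The slowness comes from the long steps. By corollary 2.3 of [12], the continuous trajectory on $\mathcal P_N$ reduces the gap to 1 in time $2^{O(N)}$. Each iteration advances the time $T_k$ by at least $2^{-O(N)}$. The discrete method falls behind because the factors $1-\alpha$ and $1+\alpha$ do not cancel at a crease.

Several points remain open. The exponents in theorems 8 and 16 do not match. The lower bound concerns constant step sizes, and says nothing about rules that shorten the step at the creases. Theorem 7 does not cover step sizes tending to 1. Finally, we have not estimated the number $\delta$ in corollary 17, and we claim no doubly exponential bound for a fixed $r>1/2$.
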